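# What Is Memory Worth for Synergies? Local Rewards for Supermodular Global RL Beyond Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Global Reinforcement Learning, supermodular trajectory rewards express synergies among states. Optimal policies depend on the history, whereas a reduction to a classic MDP returns a Markov policy. The known guarantee for such reductions requires small curvature, and it can be void for the standard synergy rewards $\sum_iR_i(\tau)^\beta$. We replace curvature by a *doubling exponent* $\gamma$, which is at most $\beta-1$ for these rewards. For every monotone supermodular reward with bounded $\gamma$ and arbitrary stochastic dynamics, we show that a single local reward suffices: all its near-optimal policies are within a polylogarithmic factor of the history-dependent optimum. A loss of order $\log^\gamma(|\mathcal S|H)$ is unavoidable. For deterministic transitions with a random start, the worst-case loss is exactly of order $\log^\gamma|\mathcal S|$.

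## 1 Introduction

Consider an agent that assembles a molecule through unreliable reactions. The value of the next atom depends on which earlier reactions succeeded, and the current state need not record this. De Santi, Prajapat and Krause (2024) model such positive interactions by supermodular *global* rewards. Their task-selection and trajectory-selection examples are **synergy rewards**,

$$G(X)=\sum_i R_i(X)^\beta,\qquad R_i(X)=\sum_{v\in X}r_i(v),\quad r_i\ge0,\quad\beta>1. \tag{1}$$

The case $R_i(X)=|X\cap S_i|$ appears in their experiments.

Their semi-gradient method solves MDPs with local rewards, so it returns a Markov policy. For supermodular curvature $k$, they bound its relative suboptimality by $(2k-k^2)/(1-k)$. This is void once $k\ge(3-\sqrt5)/2$, and a single two-element synergy with $\beta=2$ already has $k=2/3$. It is therefore unclear whether local rewards can represent these tasks even approximately. We ask:

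> *How much of the value of synergies is lost by an agent that cannot remember what it has collected?*

Our contributions are:

- A doubling exponent that stays bounded on all rewards (1), whatever their curvature (Section 4).
- A construction of one local reward that controls the global return of all policies simultaneously (Section 5).
- A polylogarithmic bound on the value of memory for every supermodular reward with bounded doubling exponent (Section 6.1).
- Lower bounds in both the horizon and the number of states, and the exact order for deterministic transitions (Section 6.2).

## 2 Preliminaries

**Controlled Markov process.** The state and action spaces $\mathcal S,\mathcal A$ are finite, the initial distribution is $\mu$, and the horizon is $H\ge2$. The *nodes* are $V=\mathcal S\times[H]$, and $n=|V|$. We identify a trajectory $\tau=(v_1,\dots,v_H)$ with its set of nodes, and write $\tau_{\le t}$ and $\tau_{\ge t}$ for prefixes and suffixes. Logarithms have base 2 unless written $\ln$.

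**Policies.** Policies may depend on the history. A *Markov* policy depends only on the current node. Drawing all actions in advance shows that a randomized policy is a mixture of deterministic ones, and the same holds within the Markov class.

**Set functions.** All set functions are monotone and vanish on $\emptyset$. We write $F(A\mid Y)=F(A\cup Y)-F(Y)$. A function $G$ is supermodular if $G(A\mid Y)\le G(A\mid Y')$ whenever $Y\subseteq Y'$ and $A\cap Y'=\emptyset$. Each $G(\cdot\mid Y)$ is then supermodular, and superadditive on disjoint sets. The curvature of $G$ is $k=1-\min_vG(v)/G(v\mid V\setminus v)$.

**Excessive functions.** For $U:V\to\mathbb R$, let $\mathsf TU(v)=\max_a\mathbb E[U(v')\mid v,a]$, where $v'$ is the next node, and let $\mathsf TU=0$ at time $H$. We call $U\ge0$ *excessive* if $U\ge\mathsf TU$. Then $U(v_t)$ is a supermartingale under every policy. For stopping times that never occur, we set $U(v_\infty)=0$.

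## 3 The Value of Memory in Global RL

Let $\mathcal J_F(\pi)=\mathbb E_\pi F(\tau)$ and $\mathcal J_F^\star=\max_\pi\mathcal J_F(\pi)$. A *local* reward $r:V\to\mathbb R_{\ge0}$ is identified with $r(X)=\sum_{v\in X}r(v)$. We assume $\mathcal J_G^\star>0$ throughout.

**Definition 1 (Memory gap).** The memory gap of a global reward $G$ is
$$\Gamma=\mathcal J_G^\star\Big/\max_{\pi\text{ Markov}}\mathcal J_G(\pi).$$

Supermodularity alone permits a linear gap. Start uniformly in $\{x_1,\dots,x_q\}$, pass through a common state, and then choose one of $y_1,\dots,y_q$. The reward $\sum_i\mathbf 1\{x_i,y_i\in\tau\}$ has $\Gamma=q$ on $2q+1$ states.

## 4 Exploiting Structure in Synergies

In that example, two worthless pieces have a valuable union. We limit how much two pieces can gain by being joined.

**Definition 2 (Doubling rewards).** Let $\gamma\ge0$ and $D=2^\gamma$. A reward $F$ is *$\gamma$-doubling* if
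$$F(A\cup B\mid Y)\le D\,\big[F(A\mid Y)+F(B\mid Y)\big]\qquad\text{for all }A,B,Y\subseteq V.$$

The case $\gamma=0$ is submodularity, and the class is closed under sums.

**Proposition 4.1.** *Every synergy reward (1) is supermodular and $(\beta-1)$-doubling. A supermodular reward of curvature $k<1$ is doubling with $D=1/(1-k)$.*

Repeated halving gives $G(\tau)\le(2H)^\gamma\sum_{v\in\tau}G(v)$. For supermodular $G$, the local reward $r(v)=G(v)$ thus yields $\Gamma\le(2H)^\gamma$. This polynomial bound is the baseline we improve.

## 5 A Single Local Reward for Global RL

The construction takes a $\gamma$-doubling function $F$ and a *price function* $C\le F$, also a set function. For synergy rewards we will use $F=C=G$.

**Step 1: memories.** Let $d=\lfloor\log H\rfloor+1$, and let $t^-$ be $t$ with its lowest binary 1 cleared. The only memory of time 0 is a root. A *memory at a node $v$* of time $t$ is a pair $m=(m^-,v)$ whose parent $m^-$ is a memory of time $t^-$.

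Memories form a tree of depth at most $d$ with at most $n^d$ non-root vertices. We write $w\preceq m$ if $w$ is $m$ or a non-root ancestor of $m$. A trajectory defines memories $m_t=(m_{t^-},v_t)$. Two facts follow from the binary expansion:

- **(a)** The parent of $m_{t+1}$ is $m_t$ or an ancestor of $m_t$. Hence $m_t$ and $v_{t+1}$ determine $m_{t+1}$.
- **(b)** Each time lies in at most $d$ intervals $(t^-,t]$, because intervals of equal length are disjoint.

**Step 2: stand-in histories.** Fix a deterministic optimal policy $\pi^\star$ for $F$, defined on all sequences. Give the root the empty history. For $m=(m^-,v)$ of time $t$, use an independent seed to draw
$$Y_m\sim\text{law of }\tau_{\le t}\text{ under }\pi^\star\text{, given }\tau_{\le t^-}=Y_{m^-}\text{ and }v_t=v.$$
If the conditioning event is null, take any extension of $Y_{m^-}$ that has one node per time and ends at $v$. The *checkpoint policy* plays $\pi^\star(Y_{m_t})$ at time $t$.

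For $v$ of time $t$, let $\Psi(v)$ be the optimal expected value of $F(\tau_{\ge t})$ when starting at $v$. By monotonicity $\Psi$ is excessive, and $\mathbb E\Psi(v_1)=\mathcal J_F^\star$. For a memory $m$ at $v$, define a gain and a price:
$$\rho_m=F(v\mid Y_m\setminus v)\,\mathbf 1\{F(Y_m)\le2D\Psi(v)\},\qquad c_m=C(Y_m\mid Y_{m^-}).$$
Set $\alpha=1/(4Dd)$ and
$$W(m)=\rho_m+\mathbb E[W(m')-\alpha c_{m'}],$$
where $m'$ is the next memory under the checkpoint policy. At time $H$, $W(m)=\rho_m$.

**Step 3: random discounts.** Let $\lambda=\lceil\log(4n^d)\rceil$. For each non-root memory $w$, independently draw $\xi_w$ with $\Pr(\xi_w=j)=2^{-j-1}$ for $j\ge0$. Put
$$g(m)=W(m)-\alpha\sum_{w\preceq m}\Big(1-\frac{\xi_w}{\lambda}\Big)c_w .$$
Let $m(v)$ maximize $g$ among the memories at $v$, and define backwards in time
$$U(v)=\max\{\mathsf TU(v),\,g(m(v))\},\qquad r(v)=U(v)-\mathsf TU(v).$$
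Thus $U$ is the optimal value function of the local reward $r$.

Informally, an agent at $v$ pretends that its past was $Y_{m(v)}$. It could change this pretence at every step, so we charge it once for each memory it invokes:
$$\mathcal O(\tau)=\{w: w\preceq m(v)\text{ for some }v\in\tau\text{ with }r(v)>0\},\qquad \operatorname{cost}(\tau)=\sum_{w\in\mathcal O(\tau)}c_w .$$
The discounts keep this cost small, even for a policy that knows them.

**Proposition 5.1.** *There is $L=O(D^2\log^4H\log^2n)$, with $L\ge d$ and depending only on $D,H,n$, such that some outcome of Steps 2–3 satisfies:*

1. *$\mathcal J_r^\star\ge\mathcal J_F^\star/(4D)$;*
2. *$r(v)\le F(v\mid Y_{m(v)}\setminus v)$ for every node $v$;*
3. *$\mathbb E_\pi\operatorname{cost}(\tau)\le L\,\mathcal J_r^\star$ for every policy $\pi$.*

The proof is in Appendix B.

## 6 Approximation Guarantees and Lower Bounds

### 6.1 How good can a local reward be?

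**Theorem 6.1 (Stochastic dynamics).** *Let $G$ be supermodular and $\gamma$-doubling. In every controlled Markov process there is a local reward $r$ such that, for every policy $\pi$,*
$$\mathcal J_r(\pi)\ge\tfrac12\mathcal J_r^\star\quad\Longrightarrow\quad\mathcal J_G(\pi)\ge\mathcal J_G^\star/\kappa,$$
*where*

1. *$\kappa=O_\gamma\big((\log^{4+\gamma}H\,\log^2n)^{\gamma}\big)$ in general;*
2. *$\kappa=O_\beta\big((\log^{4}H\,\log^2n)^{\beta-1}\big)$ for synergy rewards.*

*In particular, $\Gamma\le\kappa$.*

**Theorem 6.2 (Deterministic transitions).** *Let $G$ be supermodular and $\gamma$-doubling. If the transitions are deterministic, then $\Gamma=O_\gamma(\log^\gamma(2|\mathcal S|))$ for every initial distribution and horizon.*

The proofs are in Appendices C and D.

**Discussion.** The bounds do not depend on the curvature, on the number, overlap or weights of the synergies, or on the transition probabilities. They also extend to rewards $Q+G$ where $Q$ is submodular of curvature $k_Q<1$. The local reward $Q(v)$ achieves $(1-k_Q)\mathcal J_Q^\star$, so taking the better of two policies gives $\Gamma\le\kappa+1/(1-k_Q)$.

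These are existence results. The construction starts from an optimal policy, and we do not claim that $r$ can be found in polynomial time.

### 6.2 Limits of Markov policies

**Theorem 6.3.** *Fix $\beta>1$. For every integer $b\ge2$, there are two instances with $G(X)=\sum_i|X\cap S_i|^\beta$, disjoint sets $S_i$, and $\Gamma=\Omega_\beta(b^{\beta-1})$:*

1. *one with deterministic transitions, $|\mathcal S|=O(b2^b)$ and $H=2b+2$;*
2. *one with stochastic transitions, $|\mathcal S|=O(b)$ and $H=b2^{b+1}$.*

The proof is in Appendix E. The first instance shows that Theorem 6.2 is tight for every $\gamma>0$. The second shows that its conclusion fails for stochastic transitions. For synergy rewards, the worst-case memory gap therefore lies between orders $(\log n)^{\beta-1}$ and $(\log n)^{6(\beta-1)}$.

## 7 Related Work

**Memory in non-additive RL.** The model and the curvature guarantee are due to De Santi et al. (2024). Mutti et al. (2022) and Prajapat et al. (2024) discuss the need for history under entropy and submodular objectives. For submodular rewards, Rohwedder and Zenklusen (2026) compute $O(\log H)$-approximate policies that remember $O(\log H)$ nodes, and Zolfimoselo et al. (2026) analyze windowed policies under a curvature condition. The resampling in Steps 1–2 adapts the recursive rounding of Rohwedder and Zenklusen. Step 3 removes the remaining memory.

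**Adaptivity gaps.** Kesselheim et al. (2024) prove an $O(p)$ adaptivity gap in stochastic probing for norms whose $p$-th power is supermodular. Like Gupta et al. (2017), they run an optimal strategy on imagined samples. Under Markov dynamics, imagined and real runs can reach different states. Theorem 6.3 shows that no bound depending only on the exponent survives this.

**Relaxed submodularity.** Definition 2 is a conditional form of the subadditivity ratio of Bogunovic et al. (2018). It is also a two-block form of the submodularity ratio of Das and Kempe (2011).

**Random shifts.** Geometric and exponential shifts are standard in graph decomposition (Linial and Saks, 1993; Miller et al., 2013). Filtser (2020) uses them to make every ball meet few clusters. Lemma B.2 plays that role here, for trajectories steered by a policy that knows the shifts.

## 8 Conclusion

For supermodular rewards with bounded doubling exponent, a single classic MDP captures the global objective up to a polylogarithmic factor, and such a factor is necessary. We have determined its exact order for deterministic transitions. For stochastic transitions, the optimal power of the logarithm remains open.

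## A Properties of Doubling Rewards

*Proof of Proposition 4.1.* Let $\phi_y(a)=(y+a)^\beta-y^\beta$. It is nondecreasing in $y$, which gives supermodularity. Also $\phi_y(2a)=2^\beta\phi_{y/2}(a)\le2^\beta\phi_y(a)$. By convexity,
$$\phi_y(a+b)\le\tfrac12[\phi_y(2a)+\phi_y(2b)]\le2^{\beta-1}[\phi_y(a)+\phi_y(b)].$$
Apply this with $y=R_i(Y)$, $a=R_i(A\setminus Y)$ and $b=R_i(B\setminus Y)$, and sum over $i$. For curvature $k$,
$$(1-k)\,G(A\cup B\mid Y)\le\sum_{v\in(A\cup B)\setminus Y}G(v)\le G(A\mid Y)+G(B\mid Y).\qquad\square$$

For $p=2^{-j}$, let $\Lambda$ contain each node independently with probability $p$. The *thinning* of $G$ is $G_p(X)=\mathbb E\,G(X\cap\Lambda)$. For $v\notin Y$,
$$G_p(v\mid Y)=p\,\mathbb E\,G(v\mid Y\cap\Lambda).\tag{2}$$

**Lemma A.1.** *If $G$ is $\gamma$-doubling, then so is $G_p$, and $G_p\ge p^{1+\gamma}G$. If $G$ is supermodular, then $G_p\le pG$.*

*Proof.* Doubling is preserved by restriction and averaging. Partition $X$ uniformly at random into classes $X_1,\dots,X_{2^j}$, each distributed as $X\cap\Lambda$. Doubling gives $G(X)\le D^j\sum_aG(X_a)$, and supermodularity gives $G(X)\ge\sum_aG(X_a)$. Take expectations. $\square$

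## B Proof of Proposition 5.1

### B.1 Choosing the stand-in histories

**Lemma B.1.** *For some outcome of Step 2, the checkpoint policy satisfies $\mathbb E\sum_t(\rho_{m_t}-\alpha c_{m_t})\ge\mathcal J_F^\star/(4D)$.*

*Proof.* We claim that, over both the seeds and the transitions, $Y_{m_t}$ has the law of $\tau_{\le t}$ under $\pi^\star$. This holds at $t=0$. If it holds at $t$, then $(Y_{m_t},v_{t+1})$ has the law of $\tau_{\le t+1}$. By (a), $Y_{m_{t+1}^-}$ is the prefix of $Y_{m_t}$ of length $(t+1)^-$. The seeds of time $t+1$ are independent of $(m_{t+1},Y_{m_{t+1}^-})$. So $Y_{m_{t+1}}$ resamples the remaining coordinates from their correct conditional law, which proves the claim.

Both $\rho_m$ and $c_m$ are functions of $Y_m$, so their expectations can be computed under $\pi^\star$. By (b) and $C\le F$,
$$\mathbb E\sum_tc_{m_t}\le d\,\mathcal J_F^\star.$$
Under $\pi^\star$, let $\sigma$ be the first time with $F(\tau_{\le t})>2D\Psi(v_t)$. Then
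$$\mathbb EF(\tau_{\ge\sigma})\le\mathbb E\Psi(v_\sigma)\le\mathcal J_F^\star/(2D).$$
Doubling gives $\mathbb EF(\tau_{<\sigma})\ge\mathcal J_F^\star/(2D)$. The gains before $\sigma$ telescope to $F(\tau_{<\sigma})$, so $\mathbb E\sum_t\rho_{m_t}\ge\mathcal J_F^\star/(2D)$. Since $\alpha d=1/(4D)$, the lemma holds on average over the seeds. $\square$

Fix this outcome. A union bound shows that all $\xi_w\le\lambda$ with probability at least $7/8$. On this event, each discounted price $\alpha(1-\xi_w/\lambda)c_w$ lies in $[0,\alpha c_w]$. Therefore
$$\mathcal J_r^\star=\mathbb EU(v_1)\ge\mathbb E[W(m_1)-\alpha c_{m_1}]\ge\mathcal J_F^\star/(4D),$$
which is property 1.

On the same event, (a) gives $\mathbb E\,g(m')\ge g(m)-\rho_m$ for the successor $m'$ of any memory $m$. Hence $\mathsf TU(v)\ge g(m)-\rho_m$ for every memory $m$ at $v$. This also holds at time $H$, where $g(m)\le\rho_m$. Consequently
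$$r(v)>0\quad\Longrightarrow\quad U(v)=g(m(v))\ \text{ and }\ r(v)\le\rho_{m(v)},\tag{3}$$
which gives property 2.

### B.2 Invoking many memories uses up value

We now display the dependence on $\xi$. The function $\Phi^\xi=U^\xi+\Psi$ is excessive for every $\xi$. Define
$$f_w^\xi(v)=\Psi(v)+\max\{g^\xi(m): m\text{ at }v,\ w\preceq m\}\le\Phi^\xi(v),$$
with $\max\emptyset=-\infty$.

Fix a node $u$, a depth $\ell\in[d]$, and $\eta\in\{2^{-1},\dots,2^{-d}\}$. Let $\mathcal F_t$ denote the history of a trajectory started at $u$. A *$j$-certificate for $\xi$* consists of:

- a deterministic policy started at $u$;
- stopping times $T_1,\dots,T_j$, possibly infinite, and strictly increasing while finite;
- at each finite $T_i$, an $\mathcal F_{T_i}$-measurable *mark* $w_i$, where the marks are distinct memories of depth $\ell$;
- a function $Z\ge0$ of the trajectory that vanishes if $T_j=\infty$ and satisfies, almost surely on $\{T_i<\infty\}$,

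$$\mathbb E[Z\mid\mathcal F_{T_i}]\le\min\{f^\xi_{w_i}(v_{T_i}),\ \alpha c_{w_i}/\eta\}.\tag{4}$$

Let $Q_j(\xi)$ be the largest value of $\mathbb EZ$ over $j$-certificates. It is attained: there are finitely many policies and marking rules, and for each of them the feasible $Z$ form a compact set on the trajectories of positive probability.

Set $\delta=1/(16n\lambda d^2)$, $K'=\lceil5\ln(1/\delta)\rceil$ and $K=12K'=O(\log n)$.

**Lemma B.2.** *With probability at least $1-2\delta$,*
$$Q_K(\xi)\le\Big(1-\frac{\eta}{4\lambda}\Big)\Phi^\xi(u).$$

*Proof.* Obtain $\xi'$ from $\xi$ by changing each coordinate of depth $\ell$ independently. With probability $1/3$, add one. Otherwise subtract one, staying at zero if already there. This chain is reversible for the geometric law, so $(\xi,\xi')$ and $(\xi',\xi)$ have the same distribution. Each root path contains at most one memory of depth $\ell$. For $w$ of that depth, it follows that
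$$f_w^{\xi'}=f_w^{\xi}+\alpha c_w(\xi'_w-\xi_w)/\lambda.\tag{5}$$

*From $\xi$ to $\xi'$.* Condition on $\xi$ and fix an optimal $K$-certificate. Call a mark $w$ *raised* if $\xi'_w=\xi_w+1$. Keep the first $K'$ raised marks, and replace $Z$ by zero on trajectories that have fewer. By (5), for each fixed $\xi'$ this is a $K'$-certificate for $\xi'$.

On a fixed trajectory with $Z>0$, the number of raised marks is $\mathrm{Bin}(12K',1/3)$. By Chernoff's bound, it is below $K'$ with probability at most $e^{-9K'/8}\le\delta^2$. The expected loss in value is thus at most $\delta^2Q_K(\xi)$. By Markov's inequality, with probability at least $1-\delta$,
$$Q_{K'}(\xi')\ge(1-\delta)\,Q_K(\xi).\tag{6}$$

*From $\xi'$ back to $\xi$.* Now condition on $\xi'$ alone and fix an optimal $K'$-certificate for it. Let $T$ be the time of its first mark $w$ with $\xi_w=\xi'_w+1$, and put $x=\eta/\lambda$. By (4) and (5), on $\{T<\infty\}$,
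$$\Phi^\xi(v_T)\ge f_w^{\xi'}(v_T)+\alpha c_w/\lambda\ge(1+x)\,\mathbb E[Z\mid\mathcal F_T].$$
For each fixed $\xi$, optional stopping gives $\Phi^\xi(u)\ge(1+x)\,\mathbb E[Z\mathbf 1\{T<\infty\}]$. By reversibility, a fixed trajectory with $Z>0$ has $T=\infty$ with probability $(2/3)^{K'}\le\delta^2$. By Markov's inequality again, with probability at least $1-\delta$,
$$\Phi^\xi(u)\ge(1+x)(1-\delta)\,Q_{K'}(\xi').\tag{7}$$

Since $\eta\ge1/(2H)$, we have $\delta\le x/8$. So (6) and (7) give $\Phi^\xi(u)\ge(1+x)(1-x/4)\,Q_K(\xi)$. The lemma follows because $(1+x)(1-x/4)^2\ge1$ for $0\le x\le1$. $\square$

### B.3 Bounding the cost

There are $nd^2$ triples $(u,\ell,\eta)$, and $2\delta nd^2\le1/8$. We can therefore fix $\xi$ such that all $\xi_w\le\lambda$ and Lemma B.2 holds for every triple. Write $\bar\Phi=\mathbb E\Phi(v_1)$. By property 1,
$$\bar\Phi=\mathcal J_r^\star+\mathcal J_F^\star\le5D\mathcal J_r^\star.$$

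It suffices to prove property 3 for deterministic policies. Say that $w\in\mathcal O(\tau)$ is *opened* at the first node $v$ of $\tau$ with $r(v)>0$ and $w\preceq m(v)$. At that node, (3) and the definition of $\rho$ give
$$f_w(v)=\Phi(v),\qquad\alpha c_w\le\alpha F(Y_{m(v)})\le2D\alpha\Psi(v)\le\Phi(v).$$

Fix a depth $\ell$. At most one memory of this depth is opened at each time. Openings with $\alpha c_w\le2^{-d}\Phi(v)$ thus contribute at most $H2^{-d}\bar\Phi\le\bar\Phi$ to $\alpha\,\mathbb E\operatorname{cost}(\tau)$. Every other opening has a class $\eta\in\{2^{-1},\dots,2^{-d}\}$ with
$$\eta\Phi(v)<\alpha c_w\le2\eta\Phi(v).$$

Let $T_1,T_2,\dots$ be the opening times of depth $\ell$ and class $\eta$, and let $a_i=\mathbb E\Phi(v_{T_i})$. The sequence $(a_i)$ is nonincreasing and bounded by $\bar\Phi$.

Condition on the history up to a finite $T_i$. The openings at $T_i,\dots,T_{i+K-1}$, together with $Z=\Phi(v_{T_{i+K-1}})$, form a $K$-certificate from $u=v_{T_i}$. Indeed, at each of these times the conditional expectation of $Z$ is at most $\Phi$, which equals $f_w$ and is less than $\alpha c_w/\eta$.

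Lemma B.2 now gives $a_{i+K}\le(1-\eta/(4\lambda))\,a_i$. The class therefore contributes at most
$$2\eta\sum_ia_i\le2\eta\cdot K\cdot\frac{4\lambda}{\eta}\,\bar\Phi=8K\lambda\bar\Phi.$$
Summing over classes and depths gives $\alpha\,\mathbb E\operatorname{cost}(\tau)\le9K\lambda d^2\bar\Phi$. This is property 3 with $L=180D^2K\lambda d^3$. Since $\lambda=O(d\log n)$, this $L$ has the stated order. $\square$

## C Proof of Theorem 6.1

### C.1 Synergy rewards

Apply Proposition 5.1 with $F=C=G$. For a trajectory $\tau$, let $z_i=\max_{w\in\mathcal O(\tau)}R_i(Y_w)$, or zero if $\mathcal O(\tau)$ is empty. Each $z_i^\beta$ telescopes, with nonnegative increments, along a root path inside $\mathcal O(\tau)$. Hence $\sum_iz_i^\beta\le\operatorname{cost}(\tau)$.

Property 2 and convexity give $r(\tau)\le\beta\sum_iz_i^{\beta-1}R_i(\tau)$. By Hölder's inequality and property 3,
$$\mathcal J_r(\pi)\le\beta\,(L\mathcal J_r^\star)^{1-1/\beta}\,\mathcal J_G(\pi)^{1/\beta}.$$
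If $\mathcal J_r(\pi)\ge\mathcal J_r^\star/2$, then $\mathcal J_G(\pi)\ge(2\beta)^{-\beta}L^{1-\beta}\mathcal J_r^\star$. Property 1 completes the proof of part 2. $\square$

### C.2 General supermodular rewards

Applying the doubling inequality at every depth of the memory tree would lose a factor $D^d$. We avoid this by thinning gains and prices at different rates.

Let $\varepsilon$ and $p$ be the largest powers of $1/2$ satisfying
$$\varepsilon\le\frac1{Dd},\qquad p\le\frac{\varepsilon^\gamma}{4eDL}.$$
Since $L\ge d$, we have $q:=p/\varepsilon\le1$. Apply Proposition 5.1 with
$$F=G_p,\qquad C=\varepsilon^{1+\gamma}G_q .$$
By Lemma A.1, $F$ is $\gamma$-doubling and $C\le(G_q)_\varepsilon=F$.

**Lemma C.1.** *Every trajectory satisfies $r(\tau)\le ep\,G(\tau)+epD\varepsilon^{-\gamma}\operatorname{cost}(\tau)$.*

*Proof.* Fix $\tau$. Let $\Lambda,\Lambda'$ be independent random subsets of $V$ with rates $q$ and $\varepsilon$. Put
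$$Z_w=Y_w\cap\Lambda\cap\Lambda',\qquad X_w=\{v\in\tau:r(v)>0,\ w\preceq m(v)\}.$$

Consider $w\in\mathcal O(\tau)$ with parent $u$. The set $X_w$ is the disjoint union of the sets $X_{w'}$ over the children $w'$ of $w$, and of at most one node $v$ with $m(v)=w$. Nodes of $X_{w'}$ are later than all nodes of $Y_w$, and nodes of $X_w$ are later than all nodes of $Y_u$. Add $v$ first, if it exists, and then the sets $X_{w'}$. Supermodularity gives
$$\sum_{v\in X_w:\,m(v)=w}G(v\mid Z_w\setminus v)+\sum_{w'}G(X_{w'}\mid Z_w)\le G(X_w\mid Z_w\setminus X_w).\tag{8}$$

Let $N=(Y_w\cap\Lambda)\setminus(Y_u\cup X_w)$, so that $Z_w\setminus X_w=Z_u\cup(N\cap\Lambda')$. By monotonicity, the right side of (8) is at most
$$G(X_w\mid Z_u)+G(N\cap\Lambda'\mid Z_u\cup X_w).$$
Condition on $\Lambda$ and $\Lambda'\cap Y_u$. By Lemma A.1, the expectation of the last term is at most
$$\varepsilon\,G(N\mid Z_u\cup X_w)\le\varepsilon\,G(N\cup X_w\mid Z_u)\le\varepsilon D\,[G(X_w\mid Z_u)+G(N\mid Z_u)].$$
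Supermodularity and monotonicity give $G(N\mid Z_u)\le G(Y_w\cap\Lambda\mid Y_u\cap\Lambda)$. The latter has expectation $\varepsilon^{-1-\gamma}c_w$.

With sums over the memories $w\in\mathcal O(\tau)$ of depth $\ell$, define
$$x_\ell=\sum_w\mathbb E\,G(X_w\mid Z_{w^-}),\qquad y_\ell=\sum_w\ \sum_{v\in X_w:\,m(v)=w}\mathbb E\,G(v\mid Z_w\setminus v),\qquad z_\ell=\sum_wc_w .$$
Summing the expectation of (8) over these memories yields
$$y_\ell+x_{\ell+1}\le(1+\varepsilon D)\,x_\ell+D\varepsilon^{-\gamma}z_\ell .$$
Superadditivity gives $x_1\le G(\tau)$, and $(1+\varepsilon D)^d\le e$. Iterating the recursion for $x_\ell+\sum_{i<\ell}y_i$, we obtain
$$\sum_\ell y_\ell\le e\,\big[G(\tau)+D\varepsilon^{-\gamma}\operatorname{cost}(\tau)\big].$$
Finally, property 2 and (2) give $r(\tau)\le p\sum_\ell y_\ell$. $\square$

Take expectations in Lemma C.1. By property 3 and the choice of $p$,
$$\mathcal J_r(\pi)\le ep\,\mathcal J_G(\pi)+\tfrac14\mathcal J_r^\star.$$
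If $\mathcal J_r(\pi)\ge\mathcal J_r^\star/2$, then property 1 and Lemma A.1 give
$$\mathcal J_G(\pi)\ge\frac{\mathcal J_r^\star}{4ep}\ge\frac{\mathcal J_F^\star}{16eDp}\ge\frac{p^\gamma}{16eD}\,\mathcal J_G^\star.$$
Since $1/p\le8eDL(2Dd)^\gamma$, part 1 follows. A local reward has an optimal Markov policy, so $\Gamma\le\kappa$. $\square$

## D Deterministic Transitions

*Proof of Theorem 6.2.* Let $h=1+\ln(2D|\mathcal S|)$, and let $p$ be the largest power of $1/2$ not exceeding $1/(4D^2h)$. Put $F=G_p$ and define $\Psi$ as in Step 2. Since transitions are deterministic, $\Psi$ is nonincreasing along every path.

For each start $u$, choose a path $P^u$ with $F(P^u)=\Psi(u)$. Let $t_u$ be the last time at which $\Psi\ge\Psi(u)/(2D)$ on this path. The suffix after $t_u$ has value at most $\Psi(u)/(2D)$, so doubling gives $F(P^u_{\le t_u})\ge\Psi(u)/(2D)$.

**A random Markov policy.** Put mass $\mu(u)$ on $P^u$ and move forward in time. At each node, choose a winner among the paths arriving with positive mass, with probability proportional to mass. The winner receives all the mass at that node, and the policy follows it there. The mass $M_u(t)$ of $P^u$ after the choices at time $t$ is a nonnegative martingale starting at $\mu(u)$.

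If $P^u$ wins at $v$ at a time $t\le t_u$, *credit* $v$ to $u$ and set $r(v)=F(v\mid P^u_{<t})$. Set $r=0$ elsewhere. Averaging over the policy and the start,
$$\mathbb E\,r(\tau)=\sum_u\mu(u)F(P^u_{\le t_u})\ge\mathcal J_F^\star/(2D).\tag{9}$$

**Few paths are used.** Let $X_u$ be the set of nodes of $\tau$ credited to $u$. For a fixed policy, $\Pr(X_u\ne\emptyset)=\max_{t\le t_u}M_u(t)$. Let $\omega_u=\mu(u)\Psi(u)/\mathcal J_F^\star$, which is a probability vector.

Every start $u'$ that leads to a node credited to $u$ has $\Psi(u')\ge\Psi(u)/(2D)$. For $\omega_u>0$, Markov's inequality thus bounds $\max_{t\le t_u}M_u(t)$ by $2D\mu(u)/\omega_u$. Doob's inequality bounds its tail at $x$ by $\mu(u)/x$. Integrating the tail,
$$\mathbb E\sum_{u:\,X_u\ne\emptyset}F(P^u)\le\mathcal J_F^\star\sum_{u:\,\omega_u>0}\omega_u\Big(1+\ln\frac{2D}{\omega_u}\Big)\le h\,\mathcal J_F^\star.\tag{10}$$

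**Comparison with $G$.** Let $Z=P^u\cap\Lambda$, where $\Lambda$ has rate $p$, and let $t(v)$ be the time of $v$. Supermodularity and telescoping along $P^u$ give
$$\sum_{v\in X_u}G(v\mid Z_{<t(v)})\le G(X_u\cup Z)\le D\,[G(X_u)+G(Z)].$$
By (2) and superadditivity,
$$r(\tau)\le pD\Big[G(\tau)+\sum_{u:\,X_u\ne\emptyset}F(P^u)\Big].$$
With (9), (10) and Lemma A.1, this yields $\mathbb E\,G(\tau)\ge\mathcal J_F^\star/(4D^2p)\ge p^\gamma\mathcal J_G^\star/(4D^2)$. Some outcome of the random policy attains this value, so $\Gamma\le4D^2(8D^2h)^\gamma$. $\square$

## E Lower Bounds

*Proof of Theorem 6.3.* The *rank* of a visit to $S_i$ is the number of visits to $S_i$ up to and including it. Telescoping gives $G(\tau)\le\beta\sum_{\text{visits}}\mathrm{rank}^{\beta-1}$.

In both instances we show that, under any deterministic Markov policy and for every $v\in\bigcup_iS_i$ visited with positive probability,
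$$\Pr(\text{the rank at }v\text{ exceeds }a\mid v\in\tau)\le2^{-a}\qquad(a=0,1,\dots).\tag{11}$$
Every Markov policy then earns at most $B_\beta$ times its expected number of visits, where $B_\beta=\beta\sum_{a\ge0}(a+1)^{\beta-1}2^{-a}$.

**Instance 1.** The agent starts at a uniform leaf of a complete binary tree of height $b$. At a vertex $x$ it names a leaf $i$ in the subtree of $x$. An invalid choice is replaced by the leftmost such leaf. It moves to the state $(x,i)$ and then to the parent of $x$. The episode ends after the choice at the root. Let $S_i$ contain all nodes whose state has the form $(x,i)$.

Always naming the starting leaf earns $(b+1)^\beta$. Under a deterministic Markov policy, condition on visiting $(x,i)$ with $x$ at height $j$. The start is then uniform below $x$. A rank above $a$ requires $a\le j$, and requires the vertex visited at height $j-a$ to have $i$ in its subtree. This has probability $2^{-a}$, which proves (11). There are $b+1$ visits, so $\Gamma\ge(b+1)^{\beta-1}/B_\beta$.

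**Instance 2.** There are $2^b$ rounds of $b$ phases, and each phase has two time steps. In each round the agent waits until an independent entry phase $E$ with $\Pr(E\le j)=2^{j-b}$ for $j\in[b]$. Waiting states indexed by the phase implement this law.

In each phase $j\ge E$, the agent is at a decision state that records only $j$. It moves to either a *collect* state or a *skip* state for that phase. After collecting, it enters an absorbing state with probability $1/b$. Otherwise it proceeds to the next phase or round. This process is time-homogeneous and has $O(b)$ states. Let $S_i$ contain the collect nodes of round $i$.

Consider the policy that collects throughout the first round with $E=1$ and skips at all other times. Such a round exists with probability at least $1-e^{-2}$. All $b$ collections then occur with probability $(1-1/b)^{b-1}\ge1/e$. Thus $\mathcal J_G^\star\ge b^\beta/4$.

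A deterministic Markov policy collects in a fixed set of phases in each round, provided it has entered. Condition on a collection in phase $j$ of a given round. A rank above $a$ requires $E\le j-a$. Among entry phases at most $j$, a later entry makes survival to this collection no less likely. Hence the conditional probability of $E\le j-a$ is at most $\Pr(E\le j-a)/\Pr(E\le j)\le2^{-a}$, which proves (11). Every policy collects at most $b$ times in expectation, so $\Gamma\ge b^{\beta-1}/(4B_\beta)$. $\square$
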